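# Neumann backpropagation blows up in linear deep equilibrium models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Deep equilibrium models (DEQs) are often trained by replacing an inverse Jacobian with a short Neumann series. Dandapanthula and Ramdas showed that, for linear DEQs, exact gradient flow converges in every state dimension. For a scalar state, they showed that odd or sufficiently damped Neumann truncations converge as well. We prove that these scalar guarantees fail in every higher state dimension. For every truncation length, every damping factor, every nondegenerate input distribution, and generic small initializations, there is an open set of realizable linear targets on which training reaches a singular Jacobian and infinite risk in finite time, with exact forward solves. For Jacobian-free backpropagation, this holds from every contractive initialization with nonzero input weights. The cause is a spiral that carries two eigenvalues of the feedback matrix around the singularity at one. We also show that a backward polynomial with bounded adaptive coefficients needs as many terms as there are states to match the rate of exact gradient flow, whereas one forward-mode product suffices.

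## 1 Introduction

A deep equilibrium model (DEQ) returns a fixed point $y=g_\theta(x,y)$ of a single layer (Bai et al., 2019). Its gradient involves the inverse of $I-\partial_y g_\theta$, which is often replaced by a few terms of a Neumann series. Examples include Neumann recurrent backpropagation (Liao et al., 2018), phantom gradients (Geng et al., 2021), and Jacobian-free backpropagation, or JFB (Fung et al., 2022). The usual justification assumes that the layer is a contraction. It does not say whether training keeps the layer away from singularity.

Dandapanthula and Ramdas (2025) studied this issue for the linear layer $g_\Gamma(x,y)=\Gamma_1x+\Gamma_2y$. They used a conservation law to show that exact gradient flow keeps $I-\Gamma_2$ invertible and learns every linear target. For a scalar state they obtained the same conclusion for odd truncations, and for all sufficiently damped ones. Their one counterexample is an even truncation that stalls at finite risk. This leaves three questions.

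- **Q1:** Do the guarantees for Neumann approximations extend to vector states?
- **Q2:** If not, can they be restored by the choice of length, damping, or initialization scale?
- **Q3:** How many Jacobian products are needed to match the convergence rate of exact gradient flow?

Section 2 describes the model. Section 3 answers Q1 and Q2 in the negative, and Section 4 addresses Q3. The proofs are in Appendices A–C.

### 1.1 Contributions

- For every damped Neumann rule and every state dimension $n\ge2$, we construct open sets of targets that cause finite-time blow-up. The construction applies to generic small initializations. With at least three inputs, it also applies to every initialization with $\Gamma_2=0$ and $\Gamma_1\ne0$.
- For JFB and for all sufficiently damped rules, we obtain blow-up from every contractive initialization with $\Gamma_1\neq0$. We also solve one JFB example in closed form.
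- We show that $n$ terms are necessary and sufficient for a backward polynomial with bounded adaptive coefficients to match the rate of exact gradient flow.

### 1.2 Related work

**Gradient flow for DEQs.** Kawaguchi (2021) proves global convergence for linear DEQs with a parameterization that enforces well-posedness, and Ling et al. (2023) treat overparameterized nonlinear models. Both use exact gradients. The closest work is Dandapanthula and Ramdas (2025), from which we take the model and the conservation law.

**Approximate backpropagation.** Geng et al. (2021) and Fung et al. (2022) give conditions under which an approximate gradient is a descent direction. Gelphman et al. (2026) prove convergence of stochastic JFB to stationary points in optimal control, assuming contraction for all parameter values. Xiong et al. (2026) note, for looped transformers, that bounds on one truncated gradient do not control the bias accumulated over training. Our examples start where the contraction factor, and hence the error of the undamped expansion, is arbitrarily small. Training then destroys the equilibrium.

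**Lower bounds for linear systems.** The cyclic shift is a classical example on which GMRES stagnates (Nachtigal et al., 1992). Dereziński et al. (2026) prove that solving an orthogonal system with one-sided matrix–vector access can require $n$ products. These results concern one linear solve. We use the cyclic shift to bound the progress of a whole training trajectory, along which the backward rule is applied continuously.

### 1.3 Notation

Norms are Euclidean or Frobenius unless marked $\mathrm{op}$. The adjugate of $A$ is $\operatorname{adj}A$. For a matrix $Y$ with at least two rows and columns, let $\operatorname{sk}Y=(Y_{21}-Y_{12})/2$. We write
$$J=\begin{pmatrix}0&-1\\1&0\end{pmatrix},\qquad E_0=\begin{pmatrix}I_2\\0\end{pmatrix}\in\mathbb R^{n\times2}.$$
Positive constants $c,C$ may change from line to line.

## 2 Background

Let $\Gamma_1\in\mathbb R^{n\times d}$ and $\Gamma_2\in\mathbb R^{n\times n}$, and put
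$$A=I-\Gamma_2,\qquad B=\Gamma_1,\qquad W=A^{-1}B.$$
The equilibrium is $y_\Gamma(x)=Wx$. For a target $\Xi\in\mathbb R^{n\times d}$ and an input $X$ with $\Sigma=\mathbb E[XX^\top]\succ0$, the risk is $R=\mathbb E\|WX-\Xi X\|^2$.

Backpropagation multiplies the output error by a matrix $P$, which gives the flow
$$B'=-2P(W-\Xi)\Sigma,\qquad A'=-B'W^\top. \tag{1}$$
Exact gradient flow has $P=A^{-\top}$. A *polynomial rule* has $P=p(\Gamma_2^\top)$. The $m$-term Neumann rule with damping $\lambda\in(0,1]$ is
$$p_{m,\lambda}(z)=\lambda\sum_{j=0}^{m-1}(1-\lambda+\lambda z)^j ,$$
and JFB is $p_{1,1}=1$. Each $p_{m,\lambda}$ is positive and nondecreasing on $[0,1]$.

For any $P$, equation (1) gives $A'A^\top+B'B^\top=0$. Hence the conservation law of Dandapanthula and Ramdas holds for every backward rule:
$$H:=AA^\top+BB^\top=A(I+WW^\top)A^\top\quad\text{is constant.} \tag{2}$$
Differentiating $AW=B$ also gives
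$$W'=-2A^{-1}P(W-\Xi)\Sigma\,(I+W^\top W). \tag{3}$$

We compare with three results of Dandapanthula and Ramdas (2025, Sections 3.1 and 4.1). For every target, the risk decays exponentially, both along the flow and for small fixed steps, in each of these cases:

1. $P=A^{-\top}$ and $A(0)$ is invertible.
2. $n=1$, $\Gamma_2(0)<1$, and $p=p_{m,1}$ with $m$ odd.
3. $n=1$, $\Gamma_2(0)<1$, and $p=p_{m,\lambda}$ with $\lambda\sqrt H<2$.

## 3 Blow-up for Neumann approximations

Throughout this section, $n\ge2$ and $d\ge2$.

**Definition 3.1.** The flow (1) *blows up* if there are $T<\infty$ and $c>0$ such that, as $t\uparrow T$, the parameters converge to a point where $I-\Gamma_2$ is singular and
$$R(t)\sim c\,(T-t)^{-2/3}.$$
An initialization $\Gamma$ is *explosive* for a rule if, for every $\Sigma\succ0$, there is a target $\Xi$ such that the flow blows up for all initializations and targets in a neighborhood of $(\Gamma,\Xi)$.

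### 3.1 Arbitrary length and damping

Our main result shows that no fixed Neumann rule avoids blow-up.

**Theorem 3.2 (Every Neumann rule blows up).** *Let $p$ be a polynomial that is positive and nondecreasing on $[0,1]$, such as any $p_{m,\lambda}$.*

*(a) For every $K>0$ there is $r>0$ such that every initialization with $0<\|\Gamma_1\|\le r$ and $\|\Gamma_2\|\le K\|\Gamma_1\|$ is explosive.*

*(b) If $d\ge3$, every initialization with $\Gamma_2=0$ and $\Gamma_1\ne0$ is explosive.*

*If $p$ is only assumed positive on $[0,1]$, the following still holds.*

*(c) For every $\Gamma$ outside a hyperplane, $s\Gamma$ is explosive for all sufficiently small $s>0$.*

In particular, an initialization with independent $\mathcal N(0,s^2)$ entries is explosive with probability tending to one as $s\to0$. Exact gradient flow converges exponentially on all of the resulting instances.

The proof is in Appendix B.1. Its mechanism is easiest to see for JFB with $n=d=2$, when $A$ and $B$ act as complex numbers $a$ and $b$. For a large positive target, the rescaled flow is close to $b'=1$, $a'\bar a=-\bar b$. Along this limit, $|a|^2$ reaches zero at a linear rate, while
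$$(\arg a)'=\operatorname{Im}b\,/\,|a|^2 .$$
Any nonzero $\operatorname{Im}b(0)$ therefore makes $a$ wind infinitely often around the origin. We perturb the target so that one singular value of $A$ vanishes before the other, which stops the spiral at an angle that we can choose. For a suitable angle, an eigenvalue of $\Gamma_2$ approaches $1$ from above, and on that side the singularity attracts the full flow. A scalar state cannot reach that side.

**Remark 3.3 (The hypotheses $n\ge2$ and $\Gamma_1\ne0$ are needed).** For $n=1$, case 3 of Section 2 gives convergence of every $p_{m,\lambda}$ from all small initializations. For $\Gamma(0)=0$ and $\Sigma=I$, the flow decouples in the singular vectors of $\Xi$. By (2) and (3), each mode solves
$$w'=-2p(1-a)\,a^{-3}(w-\xi),\qquad a=(1+w^2)^{-1/2},$$
and so converges for every target $\xi$.

### 3.2 Jacobian-free backpropagation and strong damping

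For JFB, the initialization does not need to be small.

**Theorem 3.4 (Blow-up from every contractive initialization).** *Suppose $\Gamma_1\ne0$ and $\Gamma_2+\Gamma_2^\top\prec2I$; the second condition holds whenever $\|\Gamma_2\|_{\mathrm{op}}<1$. Then $\Gamma$ is explosive for JFB. Moreover, for each $\Sigma\succ0$ there are a target and a constant $c_0>0$ such that the flow from $\Gamma$ blows up for every $p_{m,\lambda}$ with $m\lambda\le c_0$.*

Thus small $\lambda$, which guarantees convergence for a scalar state, gives no protection for a vector state. The proof in Appendix B.2 constructs the spiral explicitly.

These theorems use large targets and do not bound their size. The next example, proved in Appendix B.3, has moderate norms.

**Proposition 3.5 (A closed-form example).** *Let $n=d=2$ and $\Sigma=I$. Let $s_1>0$ solve $s_1\sinh s_1=3\pi/2$, and put $\mu=\sinh s_1$ and $\chi=\cosh s_1$. Take*
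$$\Gamma_2(0)=0,\qquad \Gamma_1(0)=\frac\chi\mu I-\mu J,\qquad \Xi=-\mu\chi I-\mu J,$$
*so that $\|\Gamma_1(0)\|_{\mathrm{op}}\approx2.9$ and $\|\Xi\|_{\mathrm{op}}\approx8.4$. Under JFB, the risk tends to infinity in finite time.*

### 3.3 Gradient descent

Euler iterates converge uniformly to the flow on each interval $[0,t]$ with $t<T$. This immediately gives the following.

**Corollary 3.6 (Unbounded risk at small step sizes).** *Fix an instance on which the flow blows up. For every $R_{\max}$ and all sufficiently small step sizes, some iterate of the discretization of (1) has risk above $R_{\max}$.*

The scalar bound $R(t)\le(1-c)^tR(0)$ therefore fails for all sufficiently small steps. We make no claim about the iterates after this spike, since they may jump across the singular set.

## 4 Adaptive and forward-mode rules

Krylov solvers choose the coefficients of the backward polynomial adaptively. We now allow arbitrary bounded coefficients, which may depend on the target and on the whole trajectory. Define an orthogonal matrix $Q$ by $Qe_j=e_{j+1}$ for $j<n$ and $Qe_n=(-1)^{n-1}e_1$. Since $\det Q=1$, it lies in the same component of the invertible matrices as $I$.

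**Theorem 4.1 (Exactly $n$ terms are needed).** *Let $n\geq 2$, $d=1$, $\Sigma=1$, $A(0)=Q$, $B(0)=0$, and $\Xi=\varepsilon e_1$. For all $L,T>0$ there are $C,\varepsilon_0>0$ with the following property. If $0<\varepsilon\le\varepsilon_0$ and*
$$P(t)=\sum_{j=0}^{n-2}c_j(t)\,(\Gamma_2(t)^\top)^j$$
*with measurable $c_j:[0,T]\to[-L,L]$, then*
$$R(t)\ge(1-C\varepsilon^2)R(0),\qquad 0\le t\le T.$$
*In contrast, exact gradient flow satisfies $R(t)\le e^{-4t}R(0)$. For $\varepsilon\le1$ it has this form with one more term, and with $L$ depending only on $n$.*

The theorem excludes any convergence rate that is uniform over small targets. It does not exclude eventual convergence, and its initialization is not contractive. The proof in Appendix C.1 shows that every admissible rule preserves a determinant in the linearized dynamics.

The obstructions above concern polynomials in $\Gamma_2^\top$, which is what reverse-mode differentiation supplies. One product with $\Gamma_2$ removes them.

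**Proposition 4.2 (One forward-mode product suffices).** *Let $P=I-\Gamma_2$. For all $n,d,\Xi$ and every invertible $A(0)$, the flow exists for all time, $A(t)^{-1}$ stays bounded, and $R(t)\le e^{-4\lambda_{\min}(\Sigma)t}R(0)$.*

The proof is in Appendix C.2. The idea of this rule is not new: Gauss–Newton target propagation also sends errors through an inverse sensitivity (Meulemans et al., 2020), and Zhu and Rosenbaum (2024) derive a closely related rule for fixed points of recurrent networks.

## 5 Conclusion

The convergence guarantees for Neumann approximations in linear DEQs are limited to scalar states. With two states the conservation law still holds, but it allows the feedback matrix to rotate, and no fixed length or damping prevents the resulting blow-up. We have not determined the size of the smallest harmful target. We also do not know whether Theorem 3.4 extends to every fixed pair $(m,\lambda)$.

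## References

- S. Bai, J. Z. Kolter, V. Koltun (2019). Deep equilibrium models. *NeurIPS*.
- S. Dandapanthula, A. Ramdas (2025). Gradient descent dynamics for deep equilibrium models. arXiv:2511.16976.
- M. Dereziński, E. N. Epperly, R. A. Meyer (2026). The matrix-vector complexity of $Ax=b$. arXiv:2602.04842.
- S. W. Fung, H. Heaton, Q. Li, D. McKenzie, S. Osher, W. Yin (2022). JFB: Jacobian-free backpropagation for implicit networks. *AAAI*.
- E. Gelphman, D. Verma, N. T. Yang, S. Osher, S. W. Fung (2026). On the convergence of Jacobian-free backpropagation for optimal control problems with implicit Hamiltonians. arXiv:2602.00921.
- Z. Geng, X.-Y. Zhang, S. Bai, Y. Wang, Z. Lin (2021). On training implicit models. *NeurIPS*.
- K. Kawaguchi (2021). On the theory of implicit deep learning: global convergence with implicit layers. *ICLR*.
- R. Liao et al. (2018). Reviving and improving recurrent back-propagation. *ICML*.
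- Z. Ling, X. Xie, Q. Wang, Z. Zhang, Z. Lin (2023). Global convergence of over-parameterized deep equilibrium models. *AISTATS*.
- A. Meulemans, F. Carzaniga, J. Suykens, J. Sacramento, B. Grewe (2020). A theoretical framework for target propagation. *NeurIPS*.
- N. M. Nachtigal, S. C. Reddy, L. N. Trefethen (1992). How fast are nonsymmetric matrix iterations? *SIAM J. Matrix Anal. Appl.* 13.
- X. Xiong et al. (2026). Truncate or not? A scaling study of looped transformers with truncated backpropagation. arXiv:2610.26030.
- V. Zhu, R. Rosenbaum (2024). Learning fixed points of recurrent neural networks by reparameterizing the network model. *Neural Computation* 36.

## Appendix A. The large-target limit

Fix a polynomial rule and put $q(a)=p(1-a)$, so that $P=q(A^\top)$. Write $M=(A,B)$ and $M(0)=(A_0,B_0)$, and assume $\det A_0>0$. For the target $\Xi=LF\Sigma^{-1}$, with $2Lt$ as the new time, (1) becomes
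$$B'=P(F-L^{-1}W\Sigma),\qquad A'=-B'W^\top. \tag{4}$$
Setting $L=\infty$ gives the *limit flow*
$$B'=PF,\qquad A'=-GA^{-\top},\qquad G:=PFB^\top, \tag{5}$$
with parameter $\vartheta=(A_0,B_0,F)$. Along (5), the matrix $S=AA^\top$ satisfies
$$S=H-BB^\top,\qquad S'=-G-G^\top.$$

The limit flow has a *collision* at time $T<\infty$ if $M(t)$ converges as $t\uparrow T$ and $A(T)$ is singular. The *corank* of the collision is $\dim\ker A(T)$. The collision is

- *transversal* if $u^\top G(T)u>0$ for all nonzero $u\in\ker A(T)^\top$;
- *absorbing* if it is transversal and $\operatorname{tr}(P(T)\operatorname{adj}A(T))<0$.

### A.1 Absorbing collisions cause blow-up

**Lemma A.1.** *If the limit flow has an absorbing collision for some $F$, then $(A_0,B_0)$ is explosive. The blow-up persists, with the same target, if $P$ is replaced by a smooth function of $A$ that is sufficiently close to it on a fixed ball.*

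*Proof.* Put $D=\det A$ and $N=\operatorname{adj}A$. Since $W=NB/D$ and $D'=\operatorname{tr}(NA')$, equation (4) gives
$$D'=-\frac{\tau_1}{D}-\frac{\tau_2}{LD^2},\qquad \tau_1=\operatorname{tr}(NGN^\top),\quad \tau_2=-\operatorname{tr}(NPNB\Sigma B^\top N^\top). \tag{6}$$
At the collision point $M_*$ we have $N\ne0$, so $N=vu^\top$ with $Av=0$ and $A^\top u=0$. Transversality gives $B^\top u\neq0$, and absorption gives $u^\top Pv<0$. Hence, at $M_*$,
$$\tau_1=\|v\|^2u^\top Gu>0,\qquad \tau_2=-\|v\|^2(u^\top Pv)(u^\top B\Sigma B^\top u)>0.$$

Choose a closed ball of radius $2\rho$ about $M_*$ on which $\tau_1,\tau_2\ge c$. Where $D>0$ in this ball, (4) gives $\|M'\|\le C(D^{-1}+L^{-1}D^{-2})$. Thus $\|M'\|\le -C_1D'$, with $C_1$ independent of $L$.

Choose $t_1<T$ such that the limit flow satisfies
$$\|M(t_1)-M_*\|+C_1D(t_1)<\rho .$$
By continuous dependence on $[0,t_1]$, this also holds for (4) once $L$ is large. The remaining path has length at most $C_1D(t_1)$, so it stays in the ball and converges. Since $(D^2)'\le-2c$, it reaches $D=0$ in finite time.

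By (6), $(D^3)'$ has a strictly negative limit. Also $NB\ne0$ throughout the ball, because $\tau_2>0$. Therefore $R$ is asymptotic to a positive multiple of $D^{-2}$, which gives the exponent $-2/3$. For fixed $L$, the argument is unaffected by small changes of $A_0$, $B_0$, $F$, and $P$. ∎

### A.2 Perturbing a transversal collision

**Lemma A.2.** *Suppose $\vartheta_*$ has a transversal collision at time $T_*$, with terminal values marked by a star. Then every nearby $\vartheta$ has a transversal collision at some time $T(\vartheta)$, and the following hold.*

*(i) The maps $T$ and $(t,\vartheta)\mapsto M(\min\{t,T(\vartheta)\},\vartheta)$ are continuous. Uniformly in $\vartheta$,*
$$\|A(t)^{-1}\|+\|M'(t)\|\le C(T(\vartheta)-t)^{-1/2}.$$

*(ii) The limit $\mathcal L=\lim_{t\uparrow T_*}\partial_\vartheta B(t,\vartheta_*)$ exists. With $\epsilon=\|\vartheta-\vartheta_*\|$, we have $T(\vartheta)-T_*=O(\epsilon)$ and*
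$$B(T(\vartheta),\vartheta)=B_*+\mathcal L(\vartheta-\vartheta_*)+(T(\vartheta)-T_*)P_*F_*+o(\epsilon).$$

*Proof.* (i) Let $\mu=\lambda_{\min}(S)$. As $A\to A_*$, unit eigenvectors of $S$ for $\mu$ accumulate only in $\ker A_*^\top$. Hence they all satisfy $u^\top Gu\ge c$ on some closed ball about $(M_*,F_*)$. In this ball, $\mu$ is locally Lipschitz in time, $\mu'\le-2c$ almost everywhere, and $\|M'\|\le C\mu^{-1/2}$. After a time $t_1$, and while the path stays in the ball, its duration is therefore at most $\mu(t_1)/(2c)$ and its length is at most $C\sqrt{\mu(t_1)}$.

Take $t_1$ close to $T_*$ and then $\vartheta$ close to $\vartheta_*$. The length bound prevents exit from the ball, so the path ends in a collision there, which is transversal. Integrating $\mu'\le-2c$ gives $\mu(t)\ge2c(T-t)$ on $[t_1,T)$. This proves the stated bound there, and compactness gives it on $[0,t_1]$.

The duration and length bounds tend to zero as $t_1\uparrow T_*$. Together with continuous dependence on $[0,t_1]$, this proves continuity at $\vartheta_*$. The same argument applies at each nearby parameter.

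(ii) Let a dot denote a derivative in a unit direction of $\vartheta$, and put $\Omega=A^{-1}\dot A$. Differentiating (5) gives
$$\Omega'=A^{-1}GA^{-\top}(\Omega+\Omega^\top)-A^{-1}\dot GA^{-\top}.$$
Since $\Omega+\Omega^\top=A^{-1}\dot SA^{-\top}$, integration yields
$$\dot A(t)=A(t)\Omega(0)+\int_0^tA(t)A(s)^{-1}\bigl(GS^{-1}\dot S-\dot G\bigr)(s)\,A(s)^{-\top}\,ds. \tag{7}$$
By (i), $\|A(t)-A(s)\|\le C\sqrt{T-s}$ for $s\le t$, so $\|A(t)A(s)^{-1}\|\le C$. We also have
$$\|\dot S\|\le C(1+\|\dot B\|),\qquad \|\dot G\|\le C(1+\|\dot A\|+\|\dot B\|),\qquad \|\dot B'\|\le C(1+\|\dot A\|).$$
The first of these uses the conservation law $S=H-BB^\top$.

Put $e(t)=1+\|\dot B(t)\|+(T-t)^{3/4}\|\dot A(t)\|$. The integrand in (7) is at most $C(T-s)^{-3/2}e(s)$. Multiplying (7) by $(T-t)^{3/4}\le(T-s)^{3/4}$ and adding the bound on $\dot B$, we obtain
$$e(t)\le C+C\int_0^t(T-s)^{-3/4}e(s)\,ds.$$
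Grönwall's inequality bounds $e$. Thus, uniformly in $\vartheta$,
$$\|\dot B(t)\|\le C,\qquad \|\dot B'(t)\|\le C(T(\vartheta)-t)^{-3/4}. \tag{8}$$
In particular, $\mathcal L$ exists.

Let $T_-$ be the minimum of $T$ on the segment $[\vartheta_*,\vartheta]$, attained at $\vartheta_-$. For $\vartheta_1$ on this segment and $t<T_-$, part (i) and (8) give
$$c\,(T(\vartheta_1)-t)\le\mu(t,\vartheta_1)\le\mu(t,\vartheta_-)+C\epsilon.$$
Letting $t\uparrow T_-$ shows that $T(\vartheta_1)-T_-=O(\epsilon)$.

For fixed $t_1<T_*$ and small $\epsilon$, (8) also gives
$$B(T_-,\vartheta)-B(T_-,\vartheta_*)=B(t_1,\vartheta)-B(t_1,\vartheta_*)+O\bigl(\epsilon(T_*-t_1)^{1/4}\bigr).$$
Letting $\epsilon\to0$ and then $t_1\uparrow T_*$, we see that the left side is $\mathcal L(\vartheta-\vartheta_*)+o(\epsilon)$. After $T_-$, both paths last a time $O(\epsilon)$, during which $B'=P_*F_*+o(1)$. This proves the expansion. ∎

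### A.3 A spiral produces an absorbing collision

**Lemma A.3.** *Suppose $(A_0,B_0,F_*)$ has a transversal collision of corank two. Let the columns of $U_*$ and $E_*$ be bases of $\ker A_*^\top$ and $\ker A_*$. Assume that*

1. *$\det(A_*+U_*E_*^\top)>0$ and $\det(U_*^\top P_*E_*)>0$;*
2. *$U_*^\top G_*U_*$ is not symmetric;*
3. *there are $F$ arbitrarily close to $F_*$ for which the collision from $(A_0,B_0)$ has corank one.*

*Then $(A_0,B_0,F)$ has an absorbing collision for some $F$.*

*Proof.* Multiplying $U_*$ or $E_*$ on the right by a positive definite matrix preserves the hypotheses. By transversality, we may therefore assume
$$E_*^\top E_*=I,\qquad U_*^\top G_*U_*=I+\omega J,\qquad \omega\ne0.$$

*Reduction to two dimensions.* Let the columns of $V$ be a fixed orthonormal basis of the range of $A_*$; it is empty if $n=2$. For $A$ near $A_*$, choose a smooth orthogonal matrix $(E\ E_\perp)$ such that $E$ spans $\ker(V^\top A)$ and $E(A_*)=E_*$. Define
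$$U=U_*-V(V^\top SV)^{-1}V^\top SU_*,$$
$$\hat A=U^\top AE,\qquad \hat G=U^\top GU,\qquad \hat P=U^\top PE.$$
Then $U(A_*)=U_*$. Since $V^\top AA^\top U=0$, we have $A^\top U=E\hat A^\top$, and so
$$(U\ V)^\top A\,(E\ E_\perp)=\operatorname{diag}(\hat A,\ V^\top AE_\perp), \tag{9}$$
where the second block is invertible.

Thus $A$ and $\hat A$ have the same corank, and $\det A=\Theta\det\hat A$ for a continuous nonvanishing function $\Theta$. Applying the same change of bases to $A_*+U_*E_*^\top$ gives
$$\det(A_*+U_*E_*^\top)=\Theta(A_*)\det(U_*^\top U_*).$$
Hence $\Theta>0$, and $\Delta:=\det\hat A$ is positive before the collision. Inverting (9), multiplying by $\det A$, and passing to a collision gives $\operatorname{adj}A=\Theta E(\operatorname{adj}\hat A)U^\top$. At a collision, therefore,
$$\operatorname{tr}(P\operatorname{adj}A)=\Theta\operatorname{tr}(\hat P\operatorname{adj}\hat A). \tag{10}$$

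The columns of $U'$ lie in the span of $V$, so $U'^\top AE=0$. Also $A^{-\top}E=U\hat A^{-\top}$, and $E^\top E'=\nu J$ for a scalar $\nu$ with $|\nu|\le C\|A'\|$. Equation (5) becomes
$$\hat A'=-\hat G\hat A^{-\top}+\nu\hat AJ. \tag{11}$$

*The angle.* Write the action of a real $2\times2$ matrix $Y$ on $\mathbb C$ as $z\mapsto Y_+z+Y_-\bar z$. Then $\det Y=|Y_+|^2-|Y_-|^2$, and $(\operatorname{adj}Y)^\top$ has coefficients $(Y_+,-Y_-)$. Put $\alpha=\hat A_+$ and $\zeta=\hat A_-$, so that $|\alpha|>|\zeta|$ before the collision. By (11), a continuous argument $\phi$ of $\alpha$ satisfies
$$\phi'=-\frac1\Delta\operatorname{Im}\Bigl(\hat G_+-\hat G_-\frac{\bar\zeta}{\alpha}\Bigr)+\nu. \tag{12}$$

At the given collision, $\hat G_+=1+i\omega$ and $\hat G_-=0$. Let $\gamma$ be the value of $\hat P_+$ there. Assumption 1 gives $|\gamma|>|\hat P_-|$ at that point. By Lemma A.2(i), there are a time $t_1$ and a ball $\mathcal F$ about $F_*$ such that, for $F\in\mathcal F$ and $t_1\le t\le T(F)$, the reduction applies and
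$$|\operatorname{Im}\hat G_+-\omega|+|\hat G_-|\le|\omega|/2,\qquad |\hat P_+-\gamma|+|\hat P_-|<|\gamma|. \tag{13}$$
The same lemma gives $\int_{t_1}^{T}|\nu|\,dt\le C$. The first term of (12) has constant sign by (13), so
$$|\phi(t)-\phi(t_1)|\ge\frac{|\omega|}2\int_{t_1}^t\frac{ds}{\Delta(s)}-C. \tag{14}$$

*Choosing the final angle.* Take $F_0\in\mathcal F$ whose collision has corank one. Let $F_\dagger$ be the first point on the segment from $F_0$ to $F_*$ whose collision has corank two. It exists because corank two is a closed condition on $\mathcal F$.

For $F\in[F_0,F_\dagger)$, the terminal $\hat A$ has rank one, so $|\alpha|=|\zeta|>0$ at the collision. Thus $\alpha$ is jointly continuous and nonzero on $t_1\le t\le T(F)$, and the final angle $\Phi(F)=\phi(T(F),F)$ can be chosen continuously in $F$. The initial angle $\phi(t_1,F)$ stays bounded, because $\alpha(t_1,\cdot)$ is nonzero on the closed segment.

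At $F_\dagger$ the terminal $\hat A$ is zero. Lemma A.2(i) then gives $\|\hat A(t)\|\le C\sqrt{T-t}$, so $\Delta\le C(T-t)$ and $\int_{t_1}^Tdt/\Delta=\infty$. Fatou's lemma and (14) show that $|\Phi(F)|\to\infty$ as $F\to F_\dagger$.

By the intermediate value theorem, some $F\in[F_0,F_\dagger)$ has $\Phi(F)\equiv\arg\gamma+\pi\pmod{2\pi}$. At its collision, (13) gives
$$\operatorname{tr}(\hat P\operatorname{adj}\hat A)=2\operatorname{Re}(\bar\alpha\hat P_+-\bar\zeta\hat P_-)\le2|\alpha|\bigl(-|\gamma|+|\hat P_+-\gamma|+|\hat P_-|\bigr)<0.$$
By (10), this collision is absorbing. ∎

## Appendix B. Proofs of the blow-up results

### B.1 Proof of Theorem 3.2

We first treat two inputs, near a symmetric initialization.

**Lemma B.1.** *Let $d=2$ and $\beta\ge0$, and let $p$ be positive on $[0,1]$. There is a nonzero linear functional*
$$\ell(\delta)=c_1\operatorname{sk}\delta_B+c_2\operatorname{sk}\delta_A,\qquad\delta=(\delta_A,\delta_B),$$
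*with the following property. For each $\kappa>0$ and all sufficiently small $\delta\neq0$ with $|\ell(\delta)|\ge\kappa\|\delta\|$, the limit flow from $(I+\delta_A,\ \beta E_0+\delta_B)$ has an absorbing collision for some $F$. If $p$ is nondecreasing on $[0,1]$, then $c_1\ge1$.*

*Proof. The reference path.* For $\vartheta_*=(I,\beta E_0,E_0)$, the solution of (5) is $A=\operatorname{diag}(aI_2,I_{n-2})$ and $B=bE_0$, where
$$b'=q(a),\qquad a^2+b^2=h^2,\qquad h:=\sqrt{1+\beta^2}.$$
Since $q>0$ on $[0,1]$, the value $b$ increases from $\beta$ to $h$ in a finite time $T_*$. The collision has corank two. It is transversal because $G(T_*)=hq(0)E_0E_0^\top$.

We perturb the initialization by $\delta$ and take $F=E_0(I+Z)$, with $Z$ symmetric and traceless. Put $\epsilon=\|\delta\|+\|Z\|$.

*Linearization.* If $\delta=0$, the flow decouples in an eigenbasis of $Z$, and the mode with eigenvalue $z$ is $b((1+z)t)$. The contribution of $Z$ to $\mathcal L$ is therefore $T_*q(0)E_0Z$.

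Now let $Z=0$. The reference path is block diagonal, so the top $2\times2$ blocks of the variations satisfy the closed system
$$\dot B'=-k\dot A^\top,\qquad \dot A'=-\frac ba\dot B'-\frac{q(a)}a\dot B^\top+\frac{bq(a)}{a^2}\dot A^\top,$$
where $k(t)=p'(1-a(t))$. For $x=\operatorname{sk}\dot A$ and $y=\operatorname{sk}\dot B$, this reads
$$y'=kx,\qquad x'=\frac{q(a)}a\,y-\Bigl(\frac{bk}a+\frac{bq(a)}{a^2}\Bigr)x. \tag{15}$$
The limit $y(T_*)$ exists by Lemma A.2(ii). It is linear in $(y(0),x(0))$, and we define $\ell(\delta)=y(T_*)$.

If $k\ge0$, the off-diagonal coefficients of (15) are nonnegative. The solution starting from $(y,x)=(1,0)$ then has $x\ge0$ and $y\ge1$, so $c_1\ge1$.

For general $k$, the inequality $bq(a)/a^2\ge0$ gives $(|x|+|y|)'\le C(|x|+|y|)/a$, and $1/a$ is integrable by Lemma A.2(i). The solution with $(y,x)=(1,0)$ at a time $t_1$ is thus bounded on $[t_1,T_*)$, uniformly in $t_1$. Hence $y(T_*)=1+O(T_*-t_1)$, which is nonzero for $t_1$ near $T_*$. Extending this solution back to time zero shows that $\ell\ne0$.

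*A collision of corank two.* From here on, all matrices are evaluated at the collision of the perturbed flow and split into blocks of sizes $2$ and $n-2$. Lemma A.2(ii) gives $B=hE_0+O(\epsilon)$. Its top block $B_1$ satisfies
$$B_1=\bigl(h+q(0)(T-T_*)\bigr)I+T_*q(0)Z+O(\|\delta\|)+o(\epsilon),$$
$$\operatorname{sk}B_1=\ell(\delta)+o(\epsilon).$$
Since $S=H-BB^\top$ and $H=\operatorname{diag}(h^2I_2,I_{n-2})+O(\|\delta\|)$, we have $S_{12}=O(\epsilon)$ and $S_{22}=I+O(\epsilon)$.

For fixed $\delta$, let $\Psi(Z)$ be the traceless part of the Schur complement $S_{11}-S_{12}S_{22}^{-1}S_{21}$. This Schur complement is symmetric and singular. So the collision has corank two exactly when $\Psi(Z)=0$, and corank one otherwise. The map $\Psi$ is continuous, and
$$\Psi(Z)=-2hT_*q(0)Z+O(\|\delta\|)+o(\epsilon).$$

Choose a large constant $K_1$, and then take $\delta\ne0$ small. On the circle $\|Z\|=K_1\|\delta\|$ in the plane of symmetric traceless matrices, the first term dominates. Thus $\Psi$ is nonzero on the circle and has winding number one, so it vanishes somewhere inside. Choose a zero of largest norm in the disk. It is an interior point and a limit of points where $\Psi\ne0$. This gives assumption 3 of Lemma A.3, and $\epsilon=O(\|\delta\|)$.

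*The remaining assumptions.* At this collision, the left and right kernels of $A$ have bases
$$U_*=\begin{pmatrix}I\\-S_{22}^{-1}S_{21}\end{pmatrix}=E_0+O(\epsilon),\qquad E_*=\begin{pmatrix}I\\-A_{22}^{-1}A_{21}\end{pmatrix}=E_0+o(1).$$
As $\delta\to0$, the two determinants in assumption 1 tend to $1$ and $q(0)^2$, so they are positive.

Since $A^\top U_*=0$, we have $PU_*=q(0)U_*$. By continuity, $U_*^\top P=q(0)E_0^\top+o(1)$. The matrix $E_0-U_*$ is $O(\epsilon)$ and has zero top block. Therefore
$$U_*^\top PE_0=q(0)U_*^\top U_*+U_*^\top P(E_0-U_*)=q(0)I+o(\epsilon).$$
Also $B^\top U_*=B_1^\top+O(\epsilon^2)$. It follows that
$$\operatorname{sk}(U_*^\top GU_*)=q(0)\operatorname{sk}\bigl((I+Z)B_1^\top\bigr)+o(\epsilon)=-q(0)\ell(\delta)+o(\|\delta\|).$$
This is nonzero for small $\delta$ with $|\ell(\delta)|\ge\kappa\|\delta\|$. Assumption 2 holds, and Lemma A.3 applies. ∎

*Proof of Theorem 3.2.* The limit flow is equivariant under orthogonal changes of state coordinates. Let $O\in\mathbb R^{d\times2}$ have orthonormal columns. If $F=F_0O^\top$, then $B(I-OO^\top)$ is constant, and $(A,BO)$ solves the two-input limit flow for $F_0$, with the same $G$. By Lemma A.1, it suffices to choose $O$ and a state basis for which Lemma B.1 applies to $(A_0,B_0O)$.

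Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $B_0$, padded with zeros, and let $u_j,v_j$ be its singular vectors.

(a) Take $\beta=0$, a state basis beginning with $u_2,u_1$, and $O=\pm(v_1,-v_2)$. Then $\operatorname{sk}(B_0O)=\pm(\sigma_1+\sigma_2)/2$. Choose the sign so that the two terms of $\ell(\delta)$ do not cancel. Since $c_1\ge1$,
$$|\ell(\delta)|\ge\frac{\|\Gamma_1\|}{2\sqrt n},\qquad \|\delta\|\le(1+K)\|\Gamma_1\|.$$
Lemma B.1 applies with $\kappa=1/(2\sqrt n(1+K))$.

(b) If $\sigma_2=0$, take $O=(v_3\cos\theta+v_1\sin\theta,\ v_2)$ with $\theta>0$ small. Then $B_0O$ is nonzero and arbitrarily small, so the construction in (a) applies to it.

If $\sigma_2>0$, choose a unit vector $v$ in the span of $v_1,v_3$ with $\|B_0v\|=\sigma_2$. The vectors $B_0v$ and $B_0v_2$ are orthogonal and have equal length. In a suitable state basis, $B_0(v,v_2)=\beta E_0$ with $\beta=\sigma_2$. Take $O=(v,v_2)e^{\theta J}$. Then $\delta_A=0$ and $\delta_B=\beta E_0(e^{\theta J}-I)$, so $\ell(\delta)\ge\beta\sin\theta$ and $\|\delta\|\le\sqrt2\beta\theta$. Lemma B.1 applies for small $\theta>0$.

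(c) Take $\beta=0$ and $O=(e_1,e_2)$. Then $\ell(-\Gamma_2,\Gamma_1O)$ is a nonzero linear functional of $\Gamma$. Outside its kernel, Lemma B.1 applies to $s\Gamma$ for all small $s>0$. ∎

### B.2 Proof of Theorem 3.4

Here $P=I$ and $A_0+A_0^\top\succ0$, so $\det A_0>0$. After orthogonal changes of state and input coordinates, $W_0=A_0^{-1}B_0$ is diagonal, with top block $\Lambda=\operatorname{diag}(\sigma_1,\sigma_2)$, where $\sigma_1>0$ and $\sigma_2\ge0$. For small $\eta\ge0$, define
$$Y=(I+\Lambda^2-\eta e_1e_1^\top)^{1/2}J,\qquad F=A_0\begin{pmatrix}Y-\Lambda&0\\0&0\end{pmatrix}.$$

When $P=I$, the limit flow commutes with left multiplication of $A,B,F$ by a constant invertible matrix. Multiplying by $A_0^{-1}$, we find that $A(t)=A_0\operatorname{diag}(A_1(t),I_{n-2})$ for a $2\times2$ matrix $A_1$. The top block of $A_0^{-1}B(t)$ is $(1-t)\Lambda+tY$. The conservation law gives
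$$A_1A_1^\top=(1-t)I+t(1-t)(Y-\Lambda)(Y-\Lambda)^\top+t\eta\,e_1e_1^\top. \tag{16}$$

For $\eta=0$, there is a collision of corank two at $t=1$. Its kernels have bases $U_*=A_0^{-\top}E_0$ and $E_*=E_0$, and
$$U_*^\top G_*U_*=(Y-\Lambda)Y^\top=I+\Lambda^2+\Lambda J(I+\Lambda^2)^{1/2}.$$
Twice the symmetric part of this matrix is $I+(Y-\Lambda)(Y-\Lambda)^\top$, so the collision is transversal. Its off-diagonal entries are $-\sigma_1\sqrt{1+\sigma_2^2}<0$ and $\sigma_2\sqrt{1+\sigma_1^2}\ge0$. This gives assumption 2 of Lemma A.3.

For assumption 1, a block triangular determinant gives
$$\det(A_*+U_*E_*^\top)=\det A_0\cdot\det(E_0^\top A_0^{-1}A_0^{-\top}E_0)>0.$$
The matrix $U_*^\top E_*=E_0^\top A_0^{-1}E_0$ has positive definite symmetric part, so its determinant is also positive.

For small $\eta>0$, Lemma A.2 provides a collision, and (16) shows that it occurs at $t=1$ with corank one. This gives assumption 3. Lemmas A.3 and A.1 prove the first claim.

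Finally,
$$\Bigl\|\frac{p_{m,\lambda}(\Gamma_2^\top)}{m\lambda}-I\Bigr\|_{\mathrm{op}}=\Bigl\|\frac1m\sum_{j<m}(I-\lambda A^\top)^j-I\Bigr\|_{\mathrm{op}}\le e^{m\lambda\|A\|_{\mathrm{op}}}-1.$$
Dividing $P$ by $m\lambda$ only rescales time. The second claim follows from the last statement of Lemma A.1. ∎

### B.3 Proof of Proposition 3.5

Identify $xI+yJ$ with $x+iy$, so that transposition is conjugation. The JFB flow is
$$b'=-2(w-\xi),\qquad a'=2(w-\xi)\bar w,\qquad w=b/a,$$
with $\xi=-\mu(\chi+i)$. Put $\kappa=1/(\mu\chi)$ and define
$$f(s)=\tanh s+i\mu,\qquad g(s)=\frac{e^{i\mu s}}{\cosh s},\qquad a=\kappa(f-\bar\xi g),\qquad b=\kappa(\xi f+g).$$
Then $a(0)=1$ and $b(0)=\chi/\mu-i\mu$. The identities $df/ds=|g|^2$ and $dg/ds=-\bar fg$ give
$$\frac{da}{ds}=g\bar b,\qquad \frac{db}{ds}=-g\bar a,\qquad w-\xi=\kappa(1+|\xi|^2)\frac ga.$$
Up to the first zero of $a$, this curve therefore solves the flow under the time change
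$$\frac{dt}{ds}=\frac{|a|^2}{2\kappa(1+|\xi|^2)}.$$
Since $\mu s_1=3\pi/2$, we have $g(s_1)=-i/\chi$ and $\bar\xi g(s_1)=\mu/\chi+i\mu=f(s_1)$. Thus $a(s_1)=0$. The first zero of $a$ is reached in finite time, and $|w-\xi|\to\infty$ there because $g\ne0$. ∎

## Appendix C. Proofs for adaptive and forward-mode rules

### C.1 Proof of Theorem 4.1

Write $w=W\in\mathbb R^n$ and $r=w-\varepsilon e_1$, so that $R=\|r\|^2$. Here $H=I$, and (2) gives $\|A\|_{\mathrm{op}}\le1$ and $A^{-1}A^{-\top}=I+ww^\top$. By (1) and (3),
$$r'=-2(1+\|w\|^2)A^{-1}Pr,\qquad A'=2Prw^\top.$$
All constants below depend only on $n,L,T$.

While $\|w\|\le1$, we have $\|r'\|\le C\|r\|$. For small $\varepsilon$, Grönwall's inequality shows that the solution exists on $[0,T]$, with $r,w=O(\varepsilon)$ and $A=Q+O(\varepsilon^2)$. Hence $r'=(K(t)+O(\varepsilon^2))r$, where
$$K(t)=-2Q^{-1}\sum_{j=0}^{n-2}c_j(t)(I-Q^{-1})^j .$$
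These matrices commute with one another. With $\Phi(t)=\exp\int_0^tK(s)\,ds$, a second application of Grönwall's inequality gives
$$r(t)=-\varepsilon\Phi(t)e_1+O(\varepsilon^3).$$

The matrix $K(t)$ is a linear combination of $Q^{-1},\dots,Q^{-(n-1)}$, each of which has trace zero. Thus $\det\Phi(t)=1$. The columns $\Phi e_{j+1}=Q^j\Phi e_1$ all have the same length, so Hadamard's inequality gives $\|\Phi e_1\|^n\ge1$. Since $R(0)=\varepsilon^2$, the lower bound follows.

For exact gradient flow, $r'=-2(1+\|w\|^2)(I+ww^\top)r$, so $R'\le-4R$ and $\|w\|\le2\varepsilon$. For $\varepsilon\le1$, this gives $\det A=(1+\|w\|^2)^{-1/2}\ge5^{-1/2}$. Together with $\|A\|_{\mathrm{op}}\le1$, the Cayley–Hamilton theorem expresses $A^{-\top}$ as a polynomial of degree at most $n-1$ in $\Gamma_2^\top$, with coefficients bounded in terms of $n$. ∎

### C.2 Proof of Proposition 4.2

With $P=A$, equation (3) gives
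$$R'=-4\bigl\|(W-\Xi)\Sigma(I+W^\top W)^{1/2}\bigr\|^2\le-4\lambda_{\min}(\Sigma)R.$$
Thus $W$ stays bounded. Since $H\succ0$, equation (2) then bounds $A$, $B$, and $A^{-1}$. The solution remains in a compact subset of the domain of the flow, so it exists for all time, and integrating the inequality proves the rate. ∎
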